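# Sharp Thresholds for Identifiability and Stability: A Universal Finite-Sample Cutoff Law in High-Dimensional Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In solvable high-dimensional models, the best achievable probability of success jumps from near zero to near one over a narrow range of sample sizes. We prove that this is a general law. Take any i.i.d. model whose distributions lie within $\chi^2$-divergence $\chi$ of a common reference. Take any loss for which a good candidate can be selected from a list of $K$ using about $v\log K$ observations. Then an estimator that succeeds with probability $e^{-t}$ from $n$ observations can be converted into one that succeeds with probability $1-e^{-t}$ from
$$
\big(\sqrt n+17\sqrt{tw}\big)^2,\qquad w=v\,\big(1+\log(1+v\chi)\big),
$$
observations, up to the accuracy lost in selection. This is optimal apart from the constant 17. In smooth models, $v$ is governed by the least Fisher eigenvalue. For well-conditioned local problems with an arbitrary constraint set, the transition at accuracy $\varepsilon$ and critical sample size $n^*$ is sharp if and only if $n^*\lambda_{\min}\varepsilon^2\to\infty$. The conversion is black-box, so polynomial-time thresholds are sharp as well. The main tool is a new reverse hypercontractive inequality for erasure noise.

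## 1 Introduction

High-dimensional estimators often work at one sample size and fail completely at a slightly smaller one. Proofs of this behavior usually compute the critical point, which requires a solvable model. Huang (2025) proposed that abrupt collapse is a general, algorithm-independent phenomenon controlled by the least eigenvalue $\lambda_{\min}$ of the Fisher information.

**Our goal.** We want to know when the transition from impossible to reliable estimation is abrupt, how wide it is, and what part $\lambda_{\min}$ plays. The answer should apply even when the critical sample size cannot be computed.

**Main result.** Let $n^*$ be the smallest sample size at which some estimator succeeds with probability $1/2$ for every parameter. Theorem 1 shows that the whole transition takes place in a window of order $\sqrt{n^*w}$ around $n^*$. Below the window, the worst-case success probability of every estimator has a Gaussian tail. Above it, the optimal failure probability has a Gaussian tail. We assume no convexity, symmetry, prior or limiting formula.

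**Key advances.** First, we determine the largest possible width of the transition up to a universal constant (Theorems 1 and 4). Second, we obtain a necessary and sufficient Fisher criterion for abrupt collapse (Theorem 3). Third, we show that the law also holds among efficient algorithms (Proposition 5).

**Implications.** The eigenvalue $\lambda_{\min}$ controls the *width* of a statistical phase transition, much as the spectral gap does for many Markov chains. Any impossibility result at confidence $1/2$ upgrades to an exponential strong converse. Any algorithm with a small chance of success upgrades to a reliable one at nearly the same sample size.

## 2 Related Work

**Statistical Identifiability.** Huang (2025) compares $\lambda_{\min}$ with a fluctuation level of order $\sqrt{d/n}$. The two-point argument there chooses the separation after the sample size and works for every value of $\lambda_{\min}$, so it does not by itself establish a transition. We take our question from that paper but use none of its results. Ma, Verchand and Samworth (2024) and Esposito (2026) develop methods for bounding minimax quantiles, which are then applied model by model.

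**Spectral Phase Transitions.** Sharp transitions are known for spiked matrices (Baik, Ben Arous and Péché, 2005; Yang, Sen and Lu, 2026), convex programs with Gaussian data (Amelunxen et al., 2014), generalized linear models (Barbier et al., 2019) and sparse regression (Reeves, Xu and Zadik, 2019). Each proof locates the threshold using the structure of its model.

**General Sharp Thresholds.** Friedgut and Kalai (1996) and Friedgut (1999) prove sharpness without locating the threshold, for monotone symmetric properties. Tillich and Zémor (2000) do so for decoding linear codes of large minimum distance. Our criterion is analogous to Peres's product condition for Markov chain cutoff; see Salez (2024).

**Strong Converses and Amplification.** Repeating an estimator and validating the outputs multiplies its sample size by $\log(1/\delta)$ (Haussler et al., 1991). Hirahara and Shimizu (2023) amplify success probabilities for particular average-case problems. The blowing-up method (Ahlswede, Gács and Körner, 1976; Ahlswede and Dueck, 1976) turns an unreliable decoder into a reliable list decoder.

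The closest work is Liu, van Handel and Verdú (2020). They replace blowing up by reverse hypercontractivity (Borell, 1982; Mossel, Oleszkiewicz and Sen, 2013), smoothing with a reference measure $\nu$ that satisfies $dP_\theta/d\nu\le M$. We borrow this idea, together with the use of lists and validation.

**Positioning.** Used in our argument, the smoothing of Liu, van Handel and Verdú would give a window of order $v\sqrt{nM}$. Our new inequality gives $\sqrt{nv\log(2+v\chi)}$, which is optimal and allows unbounded densities. For noiseless classification at error $\varepsilon$, the first bound proves sharpness when $n\varepsilon\gg1/\varepsilon$, and ours when $n\varepsilon\gg\log(1/\varepsilon)$. We know of no earlier determination of the transition width for general statistical models.

## 3 Preliminaries

**Setup and Notation.** We observe i.i.d. samples from $P_\theta$, where $\theta$ lies in an arbitrary set $\Theta$. An estimator, possibly randomized, outputs an action $a$ and incurs loss $R_\theta(a)$. The action is *$\varepsilon$-good* if $R_\theta(a)\le\varepsilon$. All maps are assumed measurable, and logarithms are natural. We write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The minimax success probability is
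$$
q(N,\varepsilon)=\sup_A\inf_{\theta\in\Theta}\ \mathbb P_\theta\big(R_\theta(A(X_1,\dots,X_N))\le\varepsilon\big).
$$
Let $\mathsf n(\varepsilon,\alpha)$ be the least sample size at which some estimator is $\varepsilon$-good with probability at least $\alpha$ for every $\theta$. Put $n^*=\mathsf n(\varepsilon,1/2)$, assumed finite.

A sequence of problems has a **cutoff** if, for every fixed $\zeta\in(0,1)$,
$$
q\big(\lfloor(1-\zeta)n^*\rfloor,(1-\zeta)\varepsilon\big)\to0
\qquad\text{and}\qquad
q\big(\lfloor(1+\zeta)n^*\rfloor,(1+\zeta)\varepsilon\big)\to1 .
$$

**Assumptions.** Fix accuracy levels $\varepsilon\le\varepsilon'$.

- **(A1) Finite information radius.** Some probability measure $\nu$ satisfies $\chi^2(P_\theta\|\nu)\le\chi$ for all $\theta$.

  *Interpretation:* one observation cannot reveal too much. The radius enters only through its logarithm. If an observation consists of $k$ bits, then (A1) always holds with $\chi=2^k$.

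- **(A2) Selection at cost $v\ge1$.** For every $K$ and $\delta\in(0,1/2]$ there is a rule that takes $K$ actions and $\lceil v\log(K/\delta)\rceil$ fresh observations. For every $\theta$, if the list contains an $\varepsilon$-good action, the rule returns an $\varepsilon'$-good action with probability at least $1-\delta$.

  *Interpretation:* $v$ is the sample size needed to compare two candidates. It typically does not depend on the dimension.

Throughout, $w=v\,(1+\log(1+v\chi))$.

**Frequently Used Consequences.** The following selection bounds are standard in substance, and we prove them in the appendix. Write $\Delta=\varepsilon'-\varepsilon$, and round any value of $v$ below 1 up to 1.

- **(C1) Prediction.** Let $R_\theta(a)=\mathbb E_\theta\ell(a,X)-c_\theta$ with $\ell\in[0,1]$. Then (A2) holds with $v=2/\Delta^2$. If $c_\theta=0$, it holds with $v=(\sqrt{\varepsilon'}-\sqrt\varepsilon)^{-2}$.
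- **(C2) Exact recovery.** Let $R_\theta(a)=\mathbf 1\{a\ne\theta\}$ and $\varepsilon=\varepsilon'=0$. Then (A2) holds with $v=1/\inf_{\theta\ne\theta'}h^2(P_\theta,P_{\theta'})$.
- **(C3) Logarithmic loss.** Let $R_\theta(a)=\mathrm{KL}(P_\theta\|Q_a)$ with $dP_\theta/dQ_a\le e^B$, and let $\varepsilon'=(1+\zeta)\varepsilon$ with $\zeta\le1$. Then (A2) holds with $v=24(2+B)/(\zeta^2\varepsilon)$.
- **(C4) Euclidean loss.** Let $R_\theta(a)=\|a-\vartheta(\theta)\|$. Suppose a statistic $Z(X)$ satisfies $\|\mathbb E_\theta Z-\vartheta(\theta)\|\le\Delta/8$ and $\mathrm{Cov}_\theta Z\preceq\sigma^2I$. Then (A2) holds with $v=19\lceil256\sigma^2/\Delta^2\rceil$.

**Role in the Paper.** Assumption (A1) lets us turn an unreliable estimator into a reliable list. Assumption (A2) turns the list back into a single answer.

## 4 Main Theoretical Results

We state the general law first, then its Fisher form, its optimality and its computational version. Complete proofs are in the appendix.

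### 4.1 Universal Sharp Threshold (Theorem 1 and Corollary 2)

**Theorem 1 (Width of the transition).** *Assume (A1) and (A2), and let $t\ge1$. For every estimator $A$ using $n$ observations there is an estimator $A'$ using at most $(\sqrt n+17\sqrt{tw})^2$ observations such that, for every $\theta$,*
$$
\mathbb P_\theta(A\text{ is }\varepsilon\text{-good})\ge e^{-t}
\quad\Longrightarrow\quad
\mathbb P_\theta(A'\text{ is }\varepsilon'\text{-good})\ge1-e^{-t}.
$$
*In particular,*
$$
\sqrt{\mathsf n(\varepsilon',1-e^{-t})}\ \le\ \sqrt{\mathsf n(\varepsilon,e^{-t})}+17\sqrt{tw}.
$$

**Corollary 2 (Inevitable failure and stable success).** *Assume (A1), and assume (A2) with cost $v$ for both pairs $(\varepsilon_-,\varepsilon)$ and $(\varepsilon,\varepsilon_+)$. Suppose*
$$
\tau:=\frac{(\sqrt N-\sqrt{n^*})^2}{289\,w}>1 .
$$

- ***(Below threshold)*** *If $N<n^*$, then $q(N,\varepsilon_-)\le e^{-\tau}$. Even with $k$ bits of advice depending on $\theta$ and the sample, the minimax success probability is at most $2^ke^{-\tau}$.*
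- ***(Above threshold)*** *If $N>n^*$, some estimator using $N$ observations is $\varepsilon_+$-good with probability at least $1-e^{-\tau}$ for every $\theta$. If the data instead have an arbitrary joint law $\mathbb Q$, it fails for $\theta$ with probability at most $(\mathrm{KL}(\mathbb Q\|P_\theta^{\otimes N})+\log2)/\tau$.*

*Hence a sequence of problems has a cutoff whenever $n^*/w\to\infty$ for each fixed $\zeta$, where $w$ is computed for $\varepsilon_\pm=(1\pm\zeta)\varepsilon$.*

**Intuition.** A slightly enlarged sample has many subsamples, and we want a non-negligible fraction of them to be favorable for $A$. Subsampling alone can fail, because $A$ may need a rare observation that the sample lacks. A small number of artificial observations from $\nu$ repairs this.

**Proof sketch.** Erase each observation with probability $\gamma$, and replace it by a draw from $\nu$ with probability $\beta\le\gamma$. Lemma A.1 shows that, for nearly every sample, the modified sample is favorable with probability at least
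$$
\exp\Big\{-O\Big(n\beta\chi+\frac t\gamma\log\frac{e\gamma}\beta\Big)\Big\}.
$$
We run $A$ on enough independent modifications to obtain a good candidate, and then select. Optimizing $\beta$ and $\gamma$ gives the theorem.

**Remarks.** The implication in Theorem 1 holds separately at each $\theta$, so it preserves any adaptivity of $A$. Both $v$ and $\chi$ depend only on the distributions and the loss, and are unchanged by reparametrization.

### 4.2 The Fisher Product Criterion (Theorem 3)

Consider a sequence of problems with $R_\theta(a)=\|a-\theta\|$. Here $\Theta$ is an *arbitrary* subset of a ball $B_r(\theta^*)\subset\mathbb R^d$. It may consist of sparse vectors, low-rank matrices or the outputs of a generative network. Let the Fisher information $\Gamma$ at $\theta^*$ have extreme eigenvalues $0<\lambda_{\min}\le\lambda_{\max}$, and put
$$
\Pi=n^*\lambda_{\min}\varepsilon^2,\qquad \kappa=\frac{\lambda_{\max}r^2}{\lambda_{\min}\varepsilon^2}.
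$$
Assume $\lambda_{\min}\varepsilon^2=O(1)$ and, uniformly on $\Theta$:

- **(F1)** $\chi^2(P_\theta\|P_{\theta^*})=O(\lambda_{\max}r^2)$.
- **(F2)** Some statistic $Z(X)$ has $\|\mathbb E_\theta Z-\theta\|=o(\varepsilon)$ and $\|\mathrm{Cov}_\theta Z\|_{\rm op}=O(1/\lambda_{\min})$.

**Theorem 3 (Fisher criterion for abrupt collapse).** *Under these assumptions:*

1. *If $\Pi/\log(2+\kappa)\to\infty$, there is a cutoff.*
2. *Suppose $\Theta$ contains $\theta,\theta'$ with $\|\theta-\theta'\|\ge3\varepsilon$ and $\mathrm{KL}(P_\theta\|P_{\theta'})=O(\lambda_{\min}\varepsilon^2)$. Then a cutoff requires $\Pi\to\infty$.*
3. *Suppose $\kappa=O(1)$, $\lambda_{\min}\varepsilon^2\to0$ and $\operatorname{diam}\Theta>3\varepsilon$. Then there is a cutoff **if and only if** $n^*\lambda_{\min}\varepsilon^2\to\infty$.*
4. *The logarithm in part 1 is necessary: some sequence has $\Pi\asymp\log\kappa\to\infty$ and no cutoff.*

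**Intuition.** Comparing two candidates is a one-dimensional problem. In the weakest Fisher direction it costs about $1/(\lambda_{\min}\varepsilon^2)$ observations. Collapse is abrupt when finding a good candidate costs much more than this.

**Remarks.** Conditions (F1) and (F2) follow from ordinary smoothness. Let $s$ be the score at $\theta^*$, and suppose that on $\Theta$
$$
\Big\|\frac{dP_\theta}{dP_{\theta^*}}-1-\langle\theta-\theta^*,s\rangle\Big\|_{L^2(P_{\theta^*})}\le Lr^2,
\qquad \mathbb E_\theta\,ss^\top\preceq2\Gamma .
$$
The triangle inequality gives $\chi^2\le(\sqrt{\lambda_{\max}}\,r+Lr^2)^2$. The statistic $Z=\theta^*+\Gamma^{-1}s$ has covariance at most $2\Gamma^{-1}$, and by Cauchy–Schwarz its bias is at most $Lr^2/\sqrt{\lambda_{\min}}$. So for $r\asymp\varepsilon$, both conditions hold once $L\varepsilon\ll\sqrt{\lambda_{\min}}$.

At the parametric accuracy $\varepsilon^2\asymp d/(n\lambda_{\min})$, this requirement reads $\lambda_{\min}\gg L\sqrt{d/n}$. Huang's scale thus reappears as a condition under which candidates can be compared in Euclidean distance.

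### 4.3 Optimality of the Window (Theorem 4)

**Theorem 4 (Matching lower bound).** *Let $v\ge4$ and $t\ge54$, and let $k\ge1$ and $n\ge vtk$ be integers. There is an exact-recovery problem satisfying (A2) with cost $v$ and (A1) with $\chi=2^{k+2}/v$, for which*
$$
\mathsf n(0,e^{-t})\le n
\qquad\text{and}\qquad
\sqrt{\mathsf n(0,1-e^{-t})}\ge\sqrt n+\tfrac1{64}\sqrt{tw}.
$$

**Intuition.** Half of the information arrives one bit at a time, which makes comparison cheap. The other half arrives in rare bursts of $k$ bits. Fluctuations in the number of bursts set the width.

**Remarks.** The dependence on $v$, $t$ and $\chi$ in Theorem 1 is therefore simultaneously optimal, and at arbitrarily large $n$. The lower bound applies to all estimators, not only to black-box conversions.

### 4.4 Efficient Estimators (Proposition 5)

**Proposition 5 (Computational thresholds are sharp).** *Let $n\ge1$, $\gamma\in(0,1/4]$ and $\Lambda=1+\log(1+2n\chi)$. The implication in Theorem 1 also holds for an estimator that uses*
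$$
\lceil n/(1-\gamma)\rceil+\lceil66\,vt\Lambda/\gamma\rceil
$$
*observations, calls $A$ at most $e^{66t\Lambda/\gamma}$ times, and calls the selection rule once.*

**Remarks.** Suppose $\chi$ is polynomial in $n$, $v\log n=o(n)$, and both selection and sampling from $\nu$ are efficient. Then a polynomial-time algorithm with success probability 1% at $n$ observations gives one with success probability 99% at $1.01n$ observations, for large $n$. This holds even when the computational threshold lies far above $n^*$. The degree of the polynomial is large, so the result is structural rather than practical.

## 5 Examples: Cutoff Without Solving the Model

**Example A: Teacher–student classification.** Let inputs have any known law $\mu$, and let binary labels come from any class of teachers, such as deep networks. Taking $\nu$ to be $\mu$ with a fair random label gives $\chi\le1$.

For noiseless labels and test error $\varepsilon$, (C1) gives a cutoff whenever $n^*\varepsilon\gg\log(2/\varepsilon)$. For noisy labels, including logistic models, the excess error has a cutoff whenever $n^*\varepsilon^2\gg\log(2/\varepsilon)$. The inputs need not be Gaussian or have independent coordinates.

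**Example B: Gaussian mixtures.** Let $P_\theta=\frac12N(\theta,I)+\frac12N(-\theta,I)$, where $\Theta$ is any subset of the sphere of radius $\rho\le1$. We estimate $\theta\theta^\top/\rho^2$ in Frobenius norm to a fixed accuracy.

With $\nu=N(0,I)$ we have $\chi=\cosh(\rho^2)-1\le\rho^4$. The statistic $(XX^\top-I)/\rho^2$ is unbiased, with covariance at most $6\rho^{-4}I$. By (C4), $w=O(\rho^{-4})$. There is therefore a cutoff whenever $n^*\rho^4\to\infty$, whatever structure $\Theta$ imposes.

**Example C: Singular models.** In the setting of (C3), taking $\nu$ to be any $Q_a$ gives $\chi\le e^B$. For bounded $B$ and $\varepsilon\le1$, there is a cutoff whenever $n^*\varepsilon\gg\log(2/\varepsilon)$. The parameters need not be identifiable.

**Example D: Fisher and KL bounds alone do not suffice.** Let $\Theta=\mathbb R^d$. Each observation contains a reading $N(\theta,I)$ and, with probability $1/(2d)$, an independent second reading $N(\theta,I/(2d))$. Then $\Gamma=2I$, $\mathrm{KL}(P_\theta\|P_{\theta'})=\|\theta-\theta'\|^2$, and (F2) holds.

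Let $J$ count the second readings. The precision-weighted mean is minimax, by Anderson's lemma applied with diffuse Gaussian priors. Hence $q(N,\varepsilon)=\mathbb P(\chi^2_d\le\varepsilon^2(N+2dJ))$. At $\varepsilon=1$ this gives $n^*\sim d$, so $\Pi\to\infty$. Yet $q(\lfloor0.9n^*\rfloor,0.9)\to1-e^{-0.45}>0$. Thus the $\chi^2$ condition cannot be replaced by a quadratic KL bound.

## 6 Discussion

**Synthesis.** Two sample sizes govern a learning transition. One is $n^*$, the cost of finding a good answer. The other is $w$, essentially the cost of comparing two answers. The width of the transition is at most of order $\sqrt{n^*w}+w$.

**Scope and limitations.** The theorem does not locate $n^*$, and it requires i.i.d. observations. Outside exact recovery it allows a slack in accuracy, and we do not claim that the trade-off between slack and width is optimal in each individual model. Some assumption like (A2) is unavoidable: two parameters with the same law and incompatible targets give success probability $1/2$ at every sample size.

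**Outlook.** It remains open whether the logarithm in $w$ disappears for prediction losses when likelihood ratios are bounded on both sides. Dependent and adaptively collected data are also open.

## 7 Conclusion

Abrupt collapse occurs whenever learning is much harder than comparing and no single observation is too informative. We have determined the worst-case width of the transition up to a constant. For well-conditioned local models, the condition for abrupt collapse is exactly $n^*\lambda_{\min}\varepsilon^2\to\infty$.

# Appendix

## Proof Roadmap and Dependencies

| Result | Uses | Conclusion |
|---|---|---|
| (C1)–(C4) | Chernoff bounds, median of means | Selection costs |
| Lemma A.1 | One-variable calculus | Reverse hypercontractivity |
| Theorem 1, Proposition 5 | Lemma A.1, (B1) | Amplification |
| Corollary 2 | Theorem 1 | Gaussian tails |
| Theorem 3 | Corollary 2, (C4) | Fisher criterion |
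| Theorem 4 | (B1), (B2) | Optimality |

We use two published facts about a binomial variable $Y$ with mean $\mu$.

- **(B1)** (Kaas and Buhrman, 1980) $\mathbb P(Y\ge\lfloor\mu\rfloor)\ge1/2$ and $\mathbb P(Y\le\lceil\mu\rceil)\ge1/2$.
- **(B2)** (Klein and Young, 2015) Suppose the success probability is at most $1/2$, $0<\xi\le1/2$ and $\xi^2\mu\ge3$. Then $\mathbb P(Y\le(1-\xi)\mu)\ge e^{-9\xi^2\mu}$.

## Preliminaries: (C1)–(C4)

### (a) Definition & Narrative

In (C1) we select by minimum empirical loss, and in (C2) and (C3) by maximum likelihood. Fix an $\varepsilon$-good action $a$ and an action $a'$ with $R_\theta(a')>\varepsilon'$. By a union bound, it suffices to show that $a'$ beats or ties $a$ on $m$ observations with probability at most $e^{-m/v}$.

In (C4) we use a median-of-means tournament, following Lugosi and Mendelson (2019) and Ajtai et al. (2016).

### (b) Proof

**Step 1: (C1).** Let $Y=\ell(a',X)-\ell(a,X)\in[-1,1]$. By convexity,
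$$
e^{-sY}\le1+Y_+(e^{-s}-1)+Y_-(e^s-1).
$$
Hence $\inf_{s\ge0}\mathbb Ee^{-sY}\le1-D^2$, where
$$
D=\sqrt{\mathbb EY_+}-\sqrt{\mathbb EY_-}=\frac{R_\theta(a')-R_\theta(a)}{\sqrt{\mathbb EY_+}+\sqrt{\mathbb EY_-}}.
$$
The denominator is at most $\sqrt2$. When $c_\theta=0$, it is also at most $\sqrt{R_\theta(a')}+\sqrt{R_\theta(a)}$. Chernoff's bound gives both claims.

**Step 2: (C2).** Apply Markov's inequality to the square root of the likelihood ratio. The probability is at most $(1-h^2(P_\theta,P_{a'}))^m$.

**Step 3: (C3).** Put $\varphi(x)=e^x-1-x$. For $|s|\le1/(2+B)$ and $x\le B$,
$$
\varphi(sx)\le s^2(2+B)\,\varphi(-x).
$$
For $x\le0$ this follows from the power series. For $0\le x\le B$ it follows from $\varphi(sx)\le s^2x^2$ and $\varphi(-x)\ge x^2/(2+x)$.

Let $\ell_a=\log(dP_\theta/dQ_a)$. Since $\mathbb E_\theta e^{-\ell_a}\le1$, we have $\mathbb E_\theta\varphi(-\ell_a)\le R_\theta(a)$. Therefore
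$$
\mathbb E_\theta e^{s\ell_a}\le\exp\{(s+s^2(2+B))R_\theta(a)\}.
$$
Use this for $a$ with $s=\zeta/(6(2+B))$, and for $a'$ with $-s$. Cauchy–Schwarz gives
$$
\mathbb E_\theta e^{\frac s2(\ell_a-\ell_{a'})}
\le\exp\Big\{\frac{s\varepsilon}2\Big[1+\frac\zeta6-\Big(1-\frac\zeta6\Big)(1+\zeta)\Big]\Big\}
\le e^{-s\zeta\varepsilon/4}.
$$
Chernoff's bound gives the claim.

**Step 4: (C4).** Write $\vartheta=\vartheta(\theta)$. For each pair of distinct candidates let $u=(a'-a)/\|a'-a\|$. Estimate $\langle u,\vartheta\rangle$ by the median of $j$ block means of $\langle u,Z\rangle$. The blocks have size $\lceil256\sigma^2/\Delta^2\rceil$, and $j$ is the least odd integer with $j\ge16\log(K/\delta)$. Then $j\le19\log(K/\delta)$.

By Chebyshev's inequality, each block mean is within $\Delta/4$ of $\langle u,\vartheta\rangle$ with probability at least $3/4$. By Hoeffding's inequality, all the medians have this accuracy except with probability $K^2e^{-j/8}\le\delta$. We work on that event.

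Say that $a$ beats $a'$ if the estimate is below $\langle u,(a+a')/2\rangle$, breaking ties arbitrarily. In that case
$$
\|a-\vartheta\|^2-\|a'-\vartheta\|^2
=2\|a'-a\|\Big\langle u,\vartheta-\frac{a+a'}2\Big\rangle
\le\frac\Delta2\big(\|a-\vartheta\|+\|a'-\vartheta\|\big).
$$
So $R_\theta(a)\le R_\theta(a')+\Delta/2$. A candidate with the most wins reaches every other candidate by a chain of at most two wins. Its loss is therefore at most $\varepsilon+\Delta$. ∎

## Lemma A.1

### (a) Definition & Narrative

Let $P\ll\nu$ be probability measures on $\mathcal X$ with $\chi^2(P\|\nu)\le\chi$, and let $0<\beta\le\gamma\le1/4$. Adjoin an erasure symbol $\perp$, and define
$$
Wg(x)=(1-\gamma-\beta)\,g(x)+\gamma\,g(\perp)+\beta\int g\,d\nu,
\qquad P_\gamma=(1-\gamma)P+\gamma\delta_\perp .
$$
The channel $W$ keeps, erases or replaces an observation. It can be simulated without knowing $P$.

**Lemma A.1 (Reverse hypercontractivity for erasures).** *Let $\Lambda=\log(e\gamma/\beta)$ and $p=\gamma/(16\Lambda)$. For every $N$ and every bounded $g\ge0$ on $(\mathcal X\cup\{\perp\})^N$,*
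$$
\Big(\mathbb E_{P^{\otimes N}}\big(W^{\otimes N}g\big)^{-p}\Big)^{-1/p}
\ \ge\ e^{-N\beta\chi}\,\Big(\mathbb E_{P_\gamma^{\otimes N}}\,g^p\Big)^{1/p}.
$$

### (b) Proof

By adding a constant and letting it decrease to zero, we may assume that $g$ is bounded away from zero. Put $\sigma=\gamma+\beta$ and $\phi(u)=\log((1-\sigma)e^u+\sigma)$. Note that $\Lambda\ge1$ and $2p\le\gamma/8$.

**Step 1: A scalar inequality.** We claim that for all real $u$,
$$
G(u):=e^{-p\phi(u)}-1+(1-\gamma)(e^{pu}-1)-2p\beta(e^{u/2}-1)\le0. \tag{1}
$$
Clearly $G(0)=0$. Let $\psi(u)=u-\phi(u)$. Then $\phi'=(1-\sigma)e^\psi$. Since $1-\gamma=(1-\sigma)+\beta$, we obtain
$$
\frac{e^{-pu}}p\,G'(u)=(1-\sigma)\big[1-e^{(1+p)\psi(u)-2pu}\big]-\beta\big[e^{(1/2-p)u}-1\big]. \tag{2}
$$

*Case $u\le0$.* Jensen's inequality gives $\phi(u)\ge(1-\sigma)u$. Hence $(1+p)\psi\le\psi\le\sigma u\le2pu$. The first bracket in (2) is nonnegative and the second is nonpositive, so $G'\ge0$.

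*Case $0\le u\le8\Lambda-1$.* Here
$$
\psi(u)=-\log\big(1-\sigma(1-e^{-u})\big)\ge\sigma(1-e^{-u})\ge\frac{\gamma u}{1+u}\ge2pu .
$$
The first bracket is nonpositive and the second is nonnegative, so $G'\le0$.

*Case $u>8\Lambda-1$.* Since $\psi\ge0$, the first term of (2) is at most $2pu$. Using $e^x-1\ge xe^{x/2}$ and $\beta e^\Lambda=e\gamma$, we have
$$
\beta\big[e^{(1/2-p)u}-1\big]\ge\beta(e^{u/4}-1)\ge\frac u4\,\beta e^{u/8}\ge\frac{\gamma u}4\ge2pu .
$$
So again $G'\le0$. Thus $G$ attains its maximum at $0$, which proves (1).

**Step 2: One observation.** By homogeneity, normalize $g$ so that $\gamma g(\perp)+\beta\int g\,d\nu=\sigma$. With $u=\log g$ on $\mathcal X$, we then have $Wg=e^{\phi(u)}$. The inequality $\log x\le x-1$ gives
$$
\log\big(\mathbb E_P(Wg)^{-p}\cdot\mathbb E_{P_\gamma}g^p\big)
\le\mathbb E_P\big[e^{-p\phi(u)}-1+(1-\gamma)(e^{pu}-1)\big]+\gamma\big(g(\perp)^p-1\big).
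$$
Let $z=\sqrt g-1$ and $f=dP/d\nu$. By (1), the expectation on the right is at most $2p\beta\int fz\,d\nu$. By concavity and the normalization,
$$
\gamma\big(g(\perp)^p-1\big)\le p\gamma\big(g(\perp)-1\big)=-p\beta\int(g-1)\,d\nu=-p\beta\int(z^2+2z)\,d\nu .
$$
The sum of the two terms is therefore at most
$$
p\beta\int\big[2(f-1)z-z^2\big]\,d\nu\le p\beta\int(f-1)^2\,d\nu\le p\beta\chi .
$$
This is the lemma for $N=1$.

**Step 3: Tensorization.** This step is the usual reverse Minkowski argument. Take $\|\cdot\|_{-p}$ with respect to powers of $P$, and $\|\cdot\|_p$ with respect to powers of $P_\gamma$. For $x'\in\mathcal X^{N-1}$ let
$$
F(y,x')=\big(W^{\otimes(N-1)}g(y,\cdot)\big)(x').
$$
Then
$$
\|W^{\otimes N}g\|_{-p}
\ \ge\ e^{-\beta\chi}\big\|\,\|F\|_{p;\,y}\big\|_{-p;\,x'}
\ \ge\ e^{-\beta\chi}\big\|\,\|F\|_{-p;\,x'}\big\|_{p;\,y}
\ \ge\ e^{-N\beta\chi}\|g\|_p .
$$
The first inequality is Step 2 in the first coordinate, and the last is the induction hypothesis. The middle one, raised to the power $p$, is Jensen's inequality for the harmonic mean of $F^p$. The harmonic mean is concave because $(\mathbb EU^{-1})^{-1}=\inf\{\mathbb E[UV^2]:\mathbb EV=1\}$ for positive $U$. ∎

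### (c) Remark

No such inequality holds when $\beta=0$. Indeed, if $g$ is the indicator of a subset of $\mathcal X$, then $Wg$ vanishes off that subset. Reverse hypercontractivity for replacement noise alone gives $p\asymp\beta$. With erasures, $p$ depends only logarithmically on $\beta$, while the cost of using $\nu$ in place of $P$ stays linear in $\beta$.

## Theorem 1 and Proposition 5

### (a) Definition & Narrative

Given $0<\beta\le\gamma\le1/4$, take $\Lambda$ and $p$ from Lemma A.1 and set
$$
N=\Big\lceil\frac n{1-\gamma}\Big\rceil,\qquad
H=N\beta\chi+\frac{4t}p,\qquad
K=\lceil3te^H\rceil,\qquad
\delta=\frac{e^{-t}}3 .
$$
The estimator $A'$ works as follows.

1. Draw $N$ observations.
2. Independently $K$ times, pass this same sample through $W^{\otimes N}$ and run $A$ on the first $n$ unerased entries. If fewer than $n$ remain, record an arbitrary action.
3. Apply (A2) to the $K$ recorded actions, using $m=\lceil v\log(K/\delta)\rceil$ fresh observations.

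None of these steps depends on $\theta$.

### (b) Proof

Fix $\theta$ at which $A$ is $\varepsilon$-good with probability at least $e^{-t}$.

**Step 1: The success function.** For $y\in(\mathcal X\cup\{\perp\})^N$, let $g(y)$ be the probability that $A$ is $\varepsilon$-good when run on the first $n$ unerased entries of $y$. Put $g(y)=0$ if there are fewer than $n$.

Take $P=P_\theta$. Under $P_\gamma^{\otimes N}$, at least $n$ entries survive with probability at least $1/2$, by (B1). Given the erasure pattern, the survivors are i.i.d. with law $P_\theta$. Since $0\le g\le1$,
$$
\mathbb E_{P_\gamma^{\otimes N}}\,g^p\ge\mathbb E_{P_\gamma^{\otimes N}}\,g\ge e^{-t}/2 .
$$

**Step 2: Nearly every sample has favorable modifications.** Lemma A.1 gives
$$
\mathbb E_\theta\big(W^{\otimes N}g\big)^{-p}\le2e^{t+pN\beta\chi}.
$$
By Markov's inequality, $(W^{\otimes N}g)^{-p}\le6e^{2t+pN\beta\chi}$ with probability at least $1-\delta$. Since $\log6\le2t$, on this event $W^{\otimes N}g\ge e^{-H}$.

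**Step 3: Correctness.** Given such a sample, the $K$ runs are independent, and each is $\varepsilon$-good with probability at least $e^{-H}$. They all fail with probability at most $e^{-3t}\le\delta$. Selection fails with probability at most $\delta$. The total failure probability is at most $3\delta=e^{-t}$.

**Step 4: Size of the list.** We have $K\le4te^H$ and $\log(12t)\le3t$. Hence
$$
\log(K/\delta)\le H+4t=N\beta\chi+\frac{64t\Lambda}\gamma+4t. \tag{3}
$$

**Step 5: Theorem 1.** Take $\beta=\gamma/(1+v\chi)$. Then $v\Lambda=w$ and $v\beta\chi\le\gamma$. Since $1\le vt\le tw$, (3) gives
$$
m\le\gamma N+\frac{64tw}\gamma+5tw .
$$
Also $(1+\gamma)N\le n+3\gamma n+2$. Therefore
$$
N+m\le n+3\gamma n+\frac{64tw}\gamma+7tw .
$$
Choose $\gamma=\min\{1/4,\,4\sqrt{tw/n}\}$, with $\gamma=1/4$ if $n=0$. Then $3\gamma n\le12\sqrt{ntw}$ and $64tw/\gamma\le16\sqrt{ntw}+256tw$. It follows that
$$
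N+m\le n+28\sqrt{ntw}+263\,tw\le\big(\sqrt n+17\sqrt{tw}\big)^2 .
$$

**Step 6: Proposition 5.** Take instead $\beta=\gamma/(1+2n\chi)$, so that $\Lambda=1+\log(1+2n\chi)$. Since $N\le2n$, we have $N\beta\chi\le1/4$. Now (3) gives $\log(K/\delta)\le66t\Lambda/\gamma$, which bounds both $K$ and $m$ as claimed. ∎

## Corollary 2

### (a) Definition & Narrative

The exponent $\tau$ is defined so that $|\sqrt N-\sqrt{n^*}|=17\sqrt{\tau w}$.

### (b) Proof

**Step 1: Below threshold.** Suppose $q(N,\varepsilon_-)>e^{-\tau}$. Then for some $t\in[1,\tau)$, some estimator has worst-case success probability at least $e^{-t}$. Since $1-e^{-t}>1/2$, Theorem 1 gives
$$
\sqrt{n^*}\le\sqrt N+17\sqrt{tw}<\sqrt{n^*},
$$
a contradiction. An estimator that uses $k$ bits of advice can guess them instead, which loses at most a factor $2^k$ in success probability.

**Step 2: Above threshold.** Apply Theorem 1 with $t=\tau$ to an estimator attaining $n^*$. Let $\alpha$ be the failure probability of the resulting estimator under $\mathbb Q$. Data processing, applied to the failure event, gives $\mathrm{KL}(\mathbb Q\|P_\theta^{\otimes N})\ge\alpha\tau-\log2$.

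**Step 3: Cutoff.** If $n^*/w\to\infty$, then $n^*\to\infty$, and $\tau\to\infty$ at $N=\lfloor(1\pm\zeta)n^*\rfloor$. ∎

## Theorem 3

### (a) Definition & Narrative

Sufficiency follows from Corollary 2. For necessity we use Le Cam's two-point bound: every test between $P^{\otimes N}$ and $Q^{\otimes N}$ has maximal error at least $\frac14(1-h^2(P,Q))^{2N}$.

### (b) Proof

**Step 1: Part 1.** Fix $\zeta$ and put $\Delta=\zeta\varepsilon$. By (F2), the bias of $Z$ is eventually at most $\Delta/8$. Since $\lambda_{\min}\varepsilon^2=O(1)$, (C4) gives $v=O_\zeta(1/(\lambda_{\min}\varepsilon^2))$. By (F1), $v\chi=O_\zeta(\kappa)$. Hence
$$
\frac{n^*}w\ge\frac{c_\zeta\,\Pi}{\log(2+\kappa)}\to\infty,
$$
and Corollary 2 applies.

**Step 2: Part 2.** Suppose $\Pi$ is bounded along a subsequence. By Jensen's inequality $1-h^2\ge e^{-\mathrm{KL}/2}$, so
$$
1-h^2(P_\theta,P_{\theta'})\ge e^{-C\lambda_{\min}\varepsilon^2}. \tag{4}
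$$
The balls of radius $5\varepsilon/4$ around $\theta$ and $\theta'$ are disjoint. Le Cam's bound then gives
$$
1-q\big(\lfloor5n^*/4\rfloor,\,5\varepsilon/4\big)\ge\tfrac14e^{-5C\Pi/2}.
$$
The right side stays bounded away from zero along the subsequence, so there is no cutoff.

**Step 3: Part 3.** Sufficiency is part 1. For necessity, choose any $\theta,\theta'\in\Theta$ at distance at least $3\varepsilon$. Recall that $h$ is a metric and $h^2\le\chi^2/2$. By (F1) and $\kappa=O(1)$,
$$
h^2(P_\theta,P_{\theta'})=O(\lambda_{\min}\varepsilon^2)=o(1).
$$
So (4) holds eventually, and the argument of Step 2 applies.

**Step 4: Part 4.** Let $\theta\in\mathbb R^d$ be nonzero with nonnegative coordinates. Each observation contains $Z\sim N(\theta,I)$. With probability $\rho=1/\log d$ it also contains an independent label, equal to $j$ with probability $\theta_j/\sum_i\theta_i$.

Take $\theta^*=\mathbf 1/d$, $\Theta=\{e_1,\dots,e_d\}$, $r=1$ and $\varepsilon=1/3$. The score of label $j$ at $\theta^*$ is $de_j-\mathbf 1$. Therefore
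$$
\Gamma=I+\rho\,(dI-\mathbf 1\mathbf 1^\top),\qquad\lambda_{\min}=1,\qquad\lambda_{\max}=1+\rho d .
$$
Condition (F2) holds with the statistic $Z$. Condition (F1) holds because
$$
1+\chi^2(P_{e_i}\|P_{\theta^*})=e^{1-1/d}\big(1+\rho(d-1)\big)\le e\lambda_{\max}.
$$

For any accuracy $\tilde\varepsilon\le2/3$, success is equivalent to identifying $i$. A single label does this. Without labels, the Bayes rule for the uniform prior takes the largest coordinate of $\sqrt N e_i+G$, where $G$ is standard Gaussian. For $N\le\log d$ its success probability tends to zero, since $\max_jG_j\sim\sqrt{2\log d}$. Hence
$$
q(\lfloor x\log d\rfloor,\tilde\varepsilon)\to1-e^{-x}\qquad(0<x\le1).
$$
It follows that $n^*\sim\log2\cdot\log d$ and $\Pi\asymp\log\kappa$, and that there is no cutoff. ∎

## Theorem 4

### (a) Definition & Narrative

Put $\rho=2/v\le1/2$ and $d=\lfloor n\rho\rfloor+k\lfloor n\rho/k\rfloor$, so that $d>2n\rho-k-1$. Let $\Theta=\mathbb F_2^d$.

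To generate an observation, draw independent $J'\sim\mathrm{Bernoulli}(\rho)$ and $J''\sim\mathrm{Bernoulli}(\rho/k)$, and set $J=J'+kJ''$. The observation consists of $J$ independent uniform vectors $u\in\mathbb F_2^d$ together with their parities $\langle u,\theta\rangle$.

### (b) Proof

**Step 1: The assumptions.** Let $\nu$ be the same law with independent fair bits in place of the parities. Then
$$
1+\chi^2(P_\theta\|\nu)=\mathbb E2^J=(1+\rho)\Big(1+\frac{\rho(2^k-1)}k\Big)\le1+\frac{2^{k+2}}v .
$$
Each observation contradicts a given wrong candidate with probability at least $\rho/2=1/v$. So returning any consistent candidate satisfies (A2). Moreover,
$$
w=v\big(1+\log(1+2^{k+2})\big)\le4vk .
$$

**Step 2: Success at $n$.** Apply (B1) to $\sum J'_i$ and to $\sum J''_i$. With probability at least $1/4$, the sample contains at least $d$ equations. These have full rank with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$. Gaussian elimination therefore succeeds with probability at least $1/16\ge e^{-t}$.

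**Step 3: Failure beyond $n$.** Let
$$
N=n+\big\lfloor\tfrac1{15}\sqrt{nvtk}\big\rfloor,\qquad S=\sqrt{tnk/v}\ge tk,\qquad\mu=N\rho/k\ge2t .
$$
Put $\xi=\sqrt{t/(18\mu)}$. Then $\xi\le1/6$, $\xi^2\mu\ge3$ and $k\xi\mu\ge S/3$. By (B1), (B2) and independence, with probability at least $\frac12e^{-t/2}$ we have both
$$
\sum_{i\le N}J_i'\le N\rho+1
\qquad\text{and}\qquad
\sum_{i\le N}J''_i\le(1-\xi)\mu .
$$
Note that $2(N-n)\rho\le4S/15$ and $S/15\ge k+2$. On this event, the number of equations is therefore at most
$$
2N\rho+1-\frac S3\ \le\ 2n\rho+1-\frac S{15}\ \le\ 2n\rho-k-1\ <\ d .
$$
Under the uniform prior, at least two equally likely solutions then remain. Every estimator thus fails for some $\theta$ with probability at least $\frac14e^{-t/2}>e^{-t}$.

**Step 4: Conclusion.** We have shown that $\mathsf n(0,1-e^{-t})\ge N+1\ge n(1+x)$, where $x=\frac1{15}\sqrt{vtk/n}\le\frac1{15}$. In this range $\sqrt{1+x}\ge1+0.49x$. Since $w\le4vk$,
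$$
\sqrt{\mathsf n(0,1-e^{-t})}\ \ge\ \sqrt n+\frac{0.49}{15}\sqrt{vtk}\ \ge\ \sqrt n+\frac1{64}\sqrt{tw}. \qquad∎
$$
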